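# Removing the Square Root from Approximate Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate backpropagation (Approx-BP) saves memory by running the exact forward pass and differentiating a cheaper activation function in the backward pass. Yang et al. (2024) proved that a smooth surrogate within distance $\varepsilon$ of the activation gives gradient error $O(\varepsilon+\sqrt\varepsilon)$. We show that the square root averages out over the data. For sufficiently wide pre-norm transformers, high-dimensional inputs with a smooth density, and almost all weights, the gradient bias is $O(\varepsilon)$. The surrogate derivative need only be bounded, so step functions are covered. With weight decay, the error floor of training falls from $O(\varepsilon)$ to $O(\varepsilon^2)$. For $C^s$ densities, a deterministic step function with $m$ pieces and $k$ stored bits achieves bias $O(2^{-k}m^{-s})$, and this rate is optimal in the worst case.

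## 1 Introduction

Backpropagation through GELU or SiLU normally stores every preactivation. If the derivative is replaced by a step function with $2^k$ values, then $k$ bits per entry suffice. Yang et al. (2024) justify this replacement through the distance $\varepsilon$ between the activation $h$ and a surrogate $\tilde h$. Their Theorem 4.1 compares the approximate gradient $\hat g$ with the true gradient $g$:

$$\|\hat g-g\|\le\alpha(\varepsilon+\sqrt\varepsilon).\tag{1}$$

This bound has two weaknesses. It needs Lipschitz derivatives, which excludes the step functions that save the memory. It also leads to a floor of order $\varepsilon$ on the squared gradient norm in training.

Neither weakness can be repaired sample by sample. The surrogate $h(u)+\varepsilon\sin((u-u_0)/\sqrt\varepsilon)$ has bounded curvature and slope error $\sqrt\varepsilon$ at $u_0$. The surrogate $h(u)+\varepsilon\sin((u-u_0)/\varepsilon)$ has slope error $1$ there. Training, however, averages over samples. ***How much of the error survives this average in a deep network?***

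We prove that only a linear term survives, with no change to the algorithm. Our contributions are the following.

- **A linear bound for all bounded surrogate derivatives** (Theorem 4.1). For smooth surrogates and mini-batches of size $B$, the right side of (1) becomes $\alpha(\varepsilon+\sqrt{\varepsilon/B})$ in root mean square.
- **A squared error floor** (Theorem 4.5). With weight decay, the floor is $O(\varepsilon^2)$. We assume neither bounded iterates nor nondegeneracy along the training path.
- **The optimal rate in bits and thresholds** (Theorem 4.6). With $2^k$ pieces the bias is $O(2^{-(s+1)k})$, whereas bounds through the size of the derivative error stop at $2^{-k}$. With more pieces, one bit gives arbitrarily small bias.

Unlike (1), these results require a regular data distribution and exclude a null set of weights. The examples above show that the linear bound fails when the data are a point mass.

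## 2 Related Work

### 2.1 Activation Approximation

Novikov et al. (2023) introduced few-bit step functions fitted to $h'$ in a weighted $L^2$ norm. Yang et al. (2024), the closest work, fit the primitive instead and prove (1). Kong et al. (2026, Theorem 1) bound the mean squared gradient error by the mean squared perturbations of the two passes. Ajalloeian and Stich (2020) turn an assumed bias bound into a convergence bound. Eamaz (2026) studies straight-through training in which the forward pass is also rounded.

We bound the bias itself, and show that it is of higher order than the perturbations causing it.

### 2.2 Activation Quantization

Stochastic rounding of the derivative gives unbiased gradients (Chen et al., 2021). Bakong et al. (2026) and Wei et al. (2026) analyze other unbiased schemes. Novikov and Oseledets (2024) recover the derivative from one bit and the stored output of the activation.

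Our results concern deterministic substitution, which uses no random bits and does not need the output to be stored. We claim no advantage in bias over unbiased randomized schemes.

### 2.3 Averaging of Quantization Errors

That smooth densities average out quantization error is classical (Widrow and Kollár, 2008). Yin et al. (2019) compute mean surrogate gradients for two-layer networks with Gaussian inputs. Products of rough functions are controlled by weak norms in work of Joly et al. (1995) and Christ (2022). Our integration by parts is the standard one of Malliavin calculus (Nualart, 2006). Almost-everywhere full rank of residual Jacobians appears in Wang (2026).

The main new ingredient here is quantitative: an integrable negative moment of the least singular value of preactivation Jacobians in transformers. We also transfer the resulting bias bound to training.

## 3 Preliminary

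### 3.1 Fine-Tuning

A sample is a pair $(\omega,y)$. The label $y$ ranges over a finite set, and $\omega$ lies in a closed ball $\Omega\subset\mathbb R^d$. Their joint density is $p_y(\omega)$, extended by zero outside $\Omega$. We often omit $y$.

Let $h$ be a smooth ($C^\infty$) activation with bounded derivative. A *network* with $L$ activation layers computes

$$u^i=U^i\big(\omega,\theta,h(u^1),\dots,h(u^{i-1})\big),\qquad \ell=U^{L+1}\big(\omega,\theta,h(u^1),\dots,h(u^L)\big),$$

where the maps $U^i$ are smooth and $h$ acts entrywise. An entry $u_\nu$ of some $u^i$ is a *unit*. Write $g=\nabla_\theta\ell$ and $F(\theta)=\mathbb E\ell$.

A *pre-norm transformer* of width $n$ with $N$ tokens is the special case

$$Z^0=W^0X_y(\omega)+P,\qquad Y^i=W^i\mathcal N(Z^{i-1}),\qquad Z^i=Z^{i-1}+\Psi^i(Y^i,\vartheta),\tag{2}$$

for $1\le i\le L'$. Here $Z^i,P\in\mathbb R^{n\times N}$, and the input matrix $X_y(\omega)$ is smooth in $\omega$. The normalization acts on columns by

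$$\mathcal N(z)=Hz\big/\sqrt{\|Hz\|^2/n+\iota},\qquad\iota>0,$$

with $H=\mathrm{Id}-\mathbf 1\mathbf 1^\top/n$ for LayerNorm and $H=\mathrm{Id}$ for RMSNorm. Its affine parameters are merged into the next layer, as in Yang et al. (2024).

In $L$ of the sublayers, $\Psi^i$ applies $h$ to entries of $Y^i$ plus biases, and these are the units. The maps $\Psi^i$ are otherwise arbitrary smooth maps, which allows attention and gated MLPs. The loss is smooth in $(Z^{L'},\vartheta,\omega)$. The parameter is $\theta=(P,W^0,\dots,W^{L'},\vartheta)$, where $\vartheta$ contains the biases, output projections and head.

### 3.2 Surrogates and Their Errors

Fix $Q\ge\sup|h'|$. A *surrogate slope* is any Borel function $q:\mathbb R\to[-Q,Q]$. Approx-BP computes $\hat g$ by the chain rule on the exact forward values, with each $h'(u_\nu)$ replaced by $q(u_\nu)$. Its *bias* is

$$b(\theta)=\mathbb E(\hat g-g).$$

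Given a closed ball $\Theta$ of parameters, fix a compact interval $I$ of positive length containing all values of all units on $\Omega\times\Theta$. Let $\tilde h$ be a primitive of $q$, put $r=q-h'$, and define

$$\delta=\sup_I|r|,\qquad\varepsilon=\sup_I|\tilde h-h|,\qquad\varepsilon_s=\inf\Big\{\sup_I|e|:\ e\in W^{s,\infty}(I),\ e^{(s)}=r\text{ a.e.}\Big\}.$$

Then $\varepsilon_1\le\varepsilon$ and $\varepsilon_2\le|I|^{1/2}\|\tilde h-h\|_{L^2(I)}$. For fixed integers $s\ge1$ and $1\le j\le L$, set

$$\mathcal E=\begin{cases}\varepsilon_s,&j=L,\\ \varepsilon_s+\delta^{j+1},&j<L.\end{cases}$$

Constants $C,c>0$ may depend on the network, $s,Q,\Omega,\Theta,I$, and a bound on the $C^s$ norms of the densities. They never depend on $q$. Matrix norms are Frobenius norms.

## 4 Approximate Backpropagation

Section 4.1 bounds the bias and derives convergence. Section 4.2 uses the bound to design step functions. Proofs are in Appendices A and B.

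### 4.1 Approx-BP Theory

The difficulty in a deep network is that errors in different layers can resonate. Take $d=1$, $u_1=\omega+\theta$, $u_2=h(u_1)+a$ and $\ell=h(u_2)$, at $\theta=0$. Suppose that $h'>0$ on $\Omega$, and choose $a$ so that the two units have disjoint ranges. We can then choose $r$ with

$$r(u_1)=r(u_2)=\cos(\omega/t)$$

and $r=0$ off these ranges. As $t\to0$, we have $\varepsilon_1=O(t)$ but $b\to1/2$. Regularity of each unit separately is therefore insufficient. The next theorem shows that high dimension prevents this behavior.

**Theorem 4.1.** *Assume the following.*

**A1.** *Each $p_y$ belongs to $C^s(\mathbb R^d)$.*

**A2.** *The network has the form (2), with $n\ge N+j+2s+1$.*

**A3.** *For every $y$ and nonzero $v\in\mathbb R^N$, the Jacobian of $\omega\mapsto X_y(\omega)v$ has rank at least $j+2s$ throughout $\Omega$.*

*Then for every ball $\Theta$ there is an integrable function $\alpha$ on $\Theta$ such that, for almost every $\theta\in\Theta$ and simultaneously for all surrogate slopes,*

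$$\|b(\theta)\|\le\alpha(\theta)\,\mathcal E.$$

If $X_y(\omega)=x_y+\omega$, the rank in A3 is the patch dimension. This covers inputs with a smooth density, and finite data sets with smooth, compactly supported additive noise. For ViT-B/16 with average pooling and no class token, A2 and A3 then hold with $j=L=12$ and every $s\le279$. For $N=1$, A3 allows data on a manifold of dimension $j+2s$.

**Corollary 4.2.** *Under A1–A3 with the indicated $s$ and $j$, the following hold for almost every $\theta$, with finite constants $\alpha$ independent of $q$ and $B$.*

1. *For $s=1$ and $j=L$, every surrogate satisfies $\|b\|\le\alpha\varepsilon$.*
2. *For $s=2$ and $j=L$, every surrogate satisfies $\|b\|\le\alpha\|\tilde h-h\|_{L^2(I)}$.*
3. *For $s=j=1$ and any depth, consider slopes with a common Lipschitz constant. Averages over $B$ independent samples satisfy*

$$\big(\mathbb E\|\hat g_B-g_B\|^2\big)^{1/2}\le\alpha\big(\varepsilon+\sqrt{\varepsilon/B}\big).$$

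Part 2 bounds the squared bias by the $L^2$ objective that Yang et al. minimize to obtain ReGELU2 and ReSiLU2. Part 3 has the form (1) when $B=1$.

The theorem follows from two propositions. Call a nonempty set $S$ of units in distinct layers a *chain*. Define

$$\sigma_S(\omega,\theta)=\min_{\|\lambda\|=1}\Big\|\sum_{\nu\in S}\lambda_\nu\nabla_\omega u_\nu\Big\|,\qquad M(\theta)=\sum_y\sum_{|S|\le j}\int_\Omega\sigma_S(\omega,\theta)^{-2s}\,d\omega.$$

**Proposition 4.3.** *For any network satisfying A1, all $\theta,\theta'\in\Theta$ with $M(\theta)<\infty$, and all surrogate slopes,*

$$\|b(\theta')\|\le C\,M(\theta)\big(\mathcal E+\|\theta'-\theta\|^{2s}\big).\tag{3}$$

**Proposition 4.4.** *Under A2 and A3, $M$ is locally integrable.*

The two parameters in (3) matter for training. An iterate $\theta'$ may be degenerate, but its bias is controlled by any nearby nondegenerate point.

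For $\gamma\ge0$, let $R(\theta)=F(\theta)+\frac\gamma2\|\theta-\bar\theta\|^2$. With a fresh sample or mini-batch at each step, run

$$\theta_{t+1}=\theta_t-\eta\big(\hat g_t+\gamma(\theta_t-\bar\theta)\big),\qquad0<\eta\le1.$$

Let $\varphi$ be the exact gradient flow of $R$ started at $\theta_0$.

**Theorem 4.5.** *Assume A1–A3, and let $F$ be bounded below. The following hold with a constant $\alpha$ and an interval $I$ that may depend on $\gamma,\bar\theta,\theta_0,t_*$, but not on $q,\eta,T$.*

1. *Let $\gamma\ge0$ and let $\bar\theta$ be arbitrary. For almost every $\theta_0$ and every $t_*>0$,*

$$\mathbb E\min\Big\{1,\max_{t\le t_*/\eta}\|\theta_t-\varphi(\eta t)\|^2\Big\}\le\alpha(\eta+\mathcal E^2).$$

2. *Let $\gamma>0$. For almost every $\bar\theta$, almost every $\theta_0$, and every $T\ge1$,*

$$\mathbb E\min_{t<T}\|\nabla R(\theta_t)\|^2\le\alpha\Big(\frac1{\eta T}+\eta+\mathcal E^2\Big).\tag{4}$$

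3. *For the same $\gamma$ and $\bar\theta$, and for every $\theta_0$ (including $\theta_0=\bar\theta$), there is $\delta_0>0$ such that (4) holds whenever $\delta\le\delta_0$.*

For $s=1$ and $j=L$, the floor in (4) is $O(\varepsilon^2)$. Inserting (1) into the usual analysis of biased SGD gives $O(\varepsilon)$.

We measure the gradient of the objective. Theorem 4.2 of Yang et al. is printed with the per-sample quantity $\mathbb E\|\nabla\ell\|^2$, which need not become small even for exact SGD: take $\ell=(\theta-x)^2/2$ with $x$ uniform on $\{\pm1\}$.

The proof of Theorem 4.5 uses A2 and A3 only through Proposition 4.4. It therefore also covers LoRA and frozen layers. If the weights are $\theta_{\rm pre}+\Gamma(\theta)$ with $\Gamma$ smooth, Tonelli's theorem shows that $M(\theta_{\rm pre}+\Gamma(\cdot))$ is locally integrable for almost every $\theta_{\rm pre}$.

### 4.2 Approx-BP on Activation Functions

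Memory depends on the number of distinct values of $q$, while the number of thresholds affects only the lookup. Let $\mathcal Q_{k,m}$ contain the surrogate slopes that are step functions with at most $m$ pieces and at most $2^k$ values. Each needs $k$ stored bits per unit and $O(\log m)$ comparisons.

Theorem 4.1 suggests matching local moments of $h'$. This is the noise-shaping idea of one-bit quantization (Daubechies and DeVore, 2003). We implement it with the classical solution of the Markov moment problem (Krein and Nudelman, 1977).

**Theorem 4.6.** *Let $2\le2^k\le m$. The constants below do not depend on $k$ or $m$.*

1. *There is $q\in\mathcal Q_{k,m}$, depending only on $h,I,s,k,m$, with $\delta\le C2^{-k}$ and $\varepsilon_s\le C2^{-k}m^{-s}$. Under A1–A3 with $j=L$, it satisfies, for almost every $\theta\in\Theta$,*

$$\|b(\theta)\|\le C\alpha(\theta)\,2^{-k}m^{-s}.$$

2. *Fix a network and $\theta$. Suppose that, for some label, one coordinate of $\hat g-g$ equals $w(\omega)r(u(\omega))$, where $u$ is a unit and $w$ is smooth and independent of $q$. Suppose that $w$, $\nabla_\omega u$ and $h''(u)$ are all nonzero at some interior point of $\Omega$. Then, for sufficiently large fixed $A$,*

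$$\inf_{q\in\mathcal Q_{k,m}}\ \sup_{\|p_y\|_{C^s}\le A}\|b(\theta)\|\ge c\,2^{-k}m^{-s}.$$

When $N=1$, the coordinates belonging to the biases of the last activation layer have the form required in part 2. Hence the rate is optimal over the class of networks in Theorem 4.1.

In particular, take $k=1$, $m\asymp T^{1/(4s)}$ and $\eta=T^{-1/2}$. Then (4) gives the usual $O(T^{-1/2})$ rate of exact SGD, with one deterministic bit per unit.

## 5 Conclusion

For regular data and almost all transformer weights, closeness of primitives controls the gradient bias at a linear rate, however rough the surrogate derivative is. This squares the training floor and determines the best rate for step functions.

The constants are not explicit and may grow quickly with network size. The results are therefore rates in exact arithmetic, and give no numerical certificate for a fixed surrogate such as ReGELU2. We have not treated sequences longer than the width, or the long-time floor without weight decay.

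## Appendix A. Proof of Theorems

### A.1 Proof of Proposition 4.3

**Expansion over chains.** The chain rule sums over paths in the computation graph. A path meets at most one unit in each layer. Substituting $q=h'+r$ and expanding gives

$$\hat g-g=\sum_S c_S(\omega,\theta)\prod_{\nu\in S}r(u_\nu),\tag{5}$$

with smooth coefficients $c_S$ independent of $q$. Since $\delta\le C$, we get $\|\hat g-g\|\le C\delta$. Chains with $|S|>j$ contribute at most $C\delta^{j+1}$, and there are none if $j=L$. Each $\sigma_S$ is bounded above, so $M\ge c$ on $\Theta$, and (3) absorbs these terms.

It remains to bound

$$\mathcal I=\int p\,c_S\prod_{\mu\in S}r(u_\mu)\,d\omega$$

for one label, one coordinate of $c_S$, and one chain with $|S|\le j$. All quantities are evaluated at $\theta'$. Write $\sigma=\sigma_S$.

**A vector field that moves one unit.** Let $J$ be the Jacobian of $(u_\mu)_{\mu\in S}$ in $\omega$. Where $\sigma>0$, put $K=J^\top(JJ^\top)^{-1}$ and $\Pi=\mathrm{Id}-KJ$. Then $\Pi$ is an orthogonal projection, and $\sigma^{-2}\le\|K\|^2\le j\sigma^{-2}$. Differentiation in any coordinate of $\omega$ gives

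$$\partial K=-K(\partial J)K+\Pi(\partial J)^\top K^\top K,\qquad \partial\Pi=-K(\partial J)\Pi-\Pi(\partial J)^\top K^\top.$$

Each differentiation adds at most one factor $K$ or $K^\top$. Hence

$$\|\partial^\beta K\|\le C\sigma^{-1-|\beta|}\qquad(|\beta|\le s).\tag{6}$$

Fix $\nu\in S$, and let $V$ be the corresponding column of $K$. Then $V\cdot\nabla u_\nu=1$, and $V\cdot\nabla u_\mu=0$ for all other $\mu\in S$.

**Cutoff.** Take a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\tau>0$, put $\chi=\chi_0(\tau^2\|K\|^2)$, with $\chi=0$ where $\sigma=0$. This function is smooth, vanishes for $\sigma\le\tau$, and equals $1$ for $\sigma\ge\sqrt{2j}\,\tau$. By (6), $|\partial^\beta\chi|\le C\sigma^{-|\beta|}$, uniformly in $\tau$.

**Integration by parts.** Put $f=\chi p c_S$ and $\mathcal Tf=-\operatorname{div}(fV)$. If $e^{(s)}=r$, then

$$\int f\,r(u_\nu)\prod_{\mu\ne\nu}r(u_\mu)=\int(\mathcal T^sf)\,e(u_\nu)\prod_{\mu\ne\nu}r(u_\mu).\tag{7}$$

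For smooth $r$ this follows from $s$ integrations by parts, because $V$ annihilates the product over $\mu\ne\nu$. For Borel $r$, extend $r|_I$ by zero, extend $e$ accordingly, and mollify both. Each $u_\mu$ is a submersion near the support of $f$, so preimages of null sets are null there. Dominated convergence gives (7).

Each term of $\mathcal T^sf$ contains $s$ factors from $V$ and $s$ derivatives in total. Thus $|\mathcal T^sf|\le C\sigma^{-2s}\mathbf 1_{\sigma\ge\tau}$. Taking the infimum over $e$ yields

$$|\mathcal I|\le C\big|\Omega\cap\{\sigma\le\sqrt{2j}\,\tau\}\big|+C\varepsilon_s\int_{\Omega\cap\{\sigma\ge\tau\}}\sigma^{-2s}\le C(\tau^{2s}+\varepsilon_s)\int_\Omega(\sigma+\tau)^{-2s}.$$

**Changing the parameter.** The least singular value is Lipschitz in the matrix. For $\tau>\|\theta-\theta'\|$ we therefore have

$$\sigma_S(\omega,\theta)\le C\big(\sigma_S(\omega,\theta')+\tau\big).$$

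The last integral is then at most $CM(\theta)$. Let $\tau$ decrease to $\|\theta-\theta'\|$. ∎

### A.2 Proof of Proposition 4.4

Put $a=j+2s-1$. We use one elementary estimate. If a linear map $\mathsf T$ has at least $a+1$ singular values that are at least $\beta>0$, then

$$\int_{\|w\|\le\varrho}\|v+\mathsf Tw\|^{-a}\,dw\le C_\varrho\,\beta^{-a}\quad\text{for all }v.\tag{8}$$

Indeed, in singular coordinates, $\|v+\mathsf Tw\|\ge\beta\|w'-w_0'\|$, where $w'$ consists of $a+1$ coordinates of $w$. The integral of $\|w'-w_0'\|^{-a}$ over a fixed ball in $\mathbb R^{a+1}$ is bounded uniformly in $w_0'$.

Fix $y$, $\omega$, a chain $S$ with $|S|\le j$, and a unit vector $\lambda$. Let $u_\lambda=\sum_\nu\lambda_\nu u_\nu$. We claim that

$$\int_\Theta\|\nabla_\omega u_\lambda\|^{-a}\,d\theta\le C,\quad\text{uniformly in }\omega,\lambda.\tag{9}$$

**Backward recursion.** Up to bias terms, $u_\lambda=\sum_i\langle\Lambda^i,Y^i\rangle$, where $\sum_i\|\Lambda^i\|^2=1$. Let $A^i$ be the gradient of $\sum_{l>i}\langle\Lambda^l,Y^l\rangle$ with respect to $Z^i$. Subscripts $t$ denote columns. We have $A^{L'}=0$ and

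$$B^i=\Lambda^i+(D_Y\Psi^i)^*A^i,\qquad A_t^{i-1}=A_t^i+D\mathcal N(Z_t^{i-1})^\top(W^i)^\top B_t^i.\tag{10}$$

Set $\mathcal H_{-1}=\|\nabla_\omega u_\lambda\|$, and $\mathcal H_i=\|A^i\|+\sum_{1\le l\le i}\|\Lambda^l\|$ for $i\ge0$. We show that, for $0\le i\le L'$ and each bounded $\Theta$, there is a bounded $\Theta'$ with

$$\int_\Theta\mathcal H_{i-1}^{-a}\le C\int_{\Theta'}\mathcal H_i^{-a},\tag{11}$$

uniformly in $\omega$ and $\lambda$. Since $\mathcal H_{L'}\ge1$, this proves (9). In each case we integrate over weight directions that leave the forward pass unchanged.

**The embedding, $i=0$.** Replace the variable $P$ by $Z^0=W^0X+P$. This change has Jacobian one, and both it and its inverse preserve boundedness. In the new variables, $A^0$ does not depend on $W^0$. The map $W^0\mapsto\nabla_\omega u_\lambda$ is linear, with adjoint $\xi\mapsto A^0(\partial_\xi X)^\top$.

If $v$ is a top right singular vector of $A^0$, then

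$$\|A^0(\partial_\xi X)^\top\|\ge N^{-1/2}\|A^0\|\,\|(\partial_\xi X)v\|.$$

By A3 and compactness in $(\omega,v)$, the map has at least $a+1$ singular values that are at least $c\|A^0\|$. By (8), integrating over $W^0$ gives at most $C\|A^0\|^{-a}$. Restoring an integration over $W^0$ in a unit ball and changing variables back gives (11).

**A sublayer, $i\ge1$.** Fix all parameters except $W^i$. This fixes $Z^{i-1}$. Let $\mathcal V$ be the orthogonal complement of $\mathbf 1$ and the columns of $Z^{i-1}$. By A2, $\dim\mathcal V\ge a+1$.

Write $W^i=W'+W''$, with the rows of $W'$ in $\mathcal V^\perp$ and those of $W''$ in $\mathcal V$. Then $W''\mathcal N(Z^{i-1})=0$. No forward value depends on $W''$, and neither do $A^i$, $B^i$ or $\mathcal H_i$.

The matrix $D\mathcal N(Z_t^{i-1})$ is symmetric. On $\mathcal V$ it is multiplication by

$$\kappa_t=(\|HZ_t^{i-1}\|^2/n+\iota)^{-1/2}\ge c.$$

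By (10), $A_t^{i-1}$ equals $\kappa_t(W'')^\top B_t^i$ plus a vector independent of $W''$. This linear map of $W''$ has $\dim\mathcal V$ singular values equal to $\kappa_t\|B_t^i\|$. If $B^i\ne0$, choose its longest column and apply (8):

$$\int_{\|W''\|\le\varrho}\|A^{i-1}\|^{-a}\,dW''\le C\|B^i\|^{-a}.\tag{12}$$

On bounded sets, (10) also gives

$$\|A^i\|\le\|A^{i-1}\|+C\|B^i\|,\qquad\|\Lambda^i\|\le\|B^i\|+C\|A^i\|.$$

Hence $\mathcal H_i\le C(\mathcal H_{i-1}+\|B^i\|)$, and so

$$\mathcal H_{i-1}^{-a}\le C\mathcal H_i^{-a}\big(1+\|B^i\|^a\|A^{i-1}\|^{-a}\big),$$

where the second term is omitted if $B^i=0$. By (12), the integral over $\|W''\|\le\varrho$ is at most $C\mathcal H_i^{-a}$. Integrating over $W'$ gives

$$\int_{\|W^i\|\le\varrho}\mathcal H_{i-1}^{-a}\,dW^i\le C\int_{\|W^i\|\le2\varrho}\mathcal H_i^{-a}\,dW^i.$$

Integration over the remaining parameters proves (11), and hence (9).

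**From one direction to all directions.** Suppose $\sigma_S>0$. On the unit sphere of $\mathbb R^S$, take the cap of radius $\min(1,\sigma_S)$ about a minimizing $\lambda$. It has measure at least $c\sigma_S^{j-1}$, using counting measure if $|S|=1$. On this cap, $\|\nabla_\omega u_\lambda\|\le C\sigma_S$. Thus

$$\sigma_S^{-2s}\le C\int_{\|\lambda\|=1}\|\nabla_\omega u_\lambda\|^{-a}\,d\lambda.$$

If $\sigma_S=0$, shrinking caps show that the right side is infinite. Integrate over $\omega$ and $\theta$, and apply (9). ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.2

Set $\theta'=\theta$ in (3) and take $\alpha=CM$. Proposition 4.4 gives the theorem. Parts 1 and 2 of the corollary follow from the bounds on $\varepsilon_1$ and $\varepsilon_2$ in Section 3.2.

For part 3, Taylor's formula gives $\delta\le2\varepsilon/t+Ct$ for $0<t\le|I|/2$. Together with $\delta\le C$, this yields $\delta^2\le C\varepsilon$, so $\mathcal E\le C\varepsilon$. Independence and (5) now give

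$$\mathbb E\|\hat g_B-g_B\|^2\le\|b\|^2+C\delta^2/B\le C\alpha(\theta)^2\varepsilon^2+C\varepsilon/B.\qquad∎$$

### A.4 Proof of Theorem 4.5

Constants may now also depend on $\gamma,\bar\theta,\theta_0,t_*$. Write the update as

$$\theta_{t+1}=\theta_t-\eta\big(\nabla R(\theta_t)+b(\theta_t)+\xi_t\big).$$

The noise $\xi_t$ has conditional mean zero. It is bounded while $\theta_t$ lies in a bounded set.

**Step 1: tracking the flow.** Since $\int_0^t\|\dot\varphi\|^2\le R(\theta_0)-\inf R$, the flow exists for all positive times, and bounded sets remain bounded over bounded times. On such sets, $\theta_0\mapsto\varphi(t)$ is injective, with Jacobian determinant bounded below by Liouville's formula. Proposition 4.4 and Tonelli's theorem imply that, for almost every $\theta_0$,

$$\int_0^{t_*}M(\varphi(t))\,dt<\infty\quad\text{for all }t_*.$$

Fix such a $\theta_0$, and let $\Theta$ contain the closed unit neighborhood of $\varphi([0,t_*])$. Put

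$$\Delta_t=\|\theta_t-\varphi(\eta t)\|,\qquad m_t=\int_{\eta t}^{\eta(t+1)}M(\varphi(v))\,dv.$$

Let $\tau$ be the first time that $\Delta_t>1$, or $\lfloor t_*/\eta\rfloor$ if that is smaller. For $t<\tau$, we have $m_t\ge c\eta$. Apply (3) with $\theta'=\theta_t$ and $\theta=\varphi(v)$, and integrate in $v$:

$$\eta\|b(\theta_t)\|\le Cm_t(\mathcal E+\Delta_t+\eta).$$

One Euler step for the flow has error $O(\eta^2)$. Therefore, for $t\le\tau$,

$$\Delta_t\le\Xi+C\sum_{l<t}m_l(\mathcal E+\eta+\Delta_l),\qquad\Xi=\max_{t\le\tau}\Big\|\eta\sum_{l<t}\xi_l\Big\|.$$

The sum of the $m_l$ is bounded independently of $\eta$. The discrete Gronwall inequality gives $\max_{t\le\tau}\Delta_t\le C(\Xi+\mathcal E+\eta)$. Doob's inequality gives $\mathbb E\Xi^2\le C\eta$. This proves part 1.

**Step 2: critical points are generic.** Let $\gamma>0$ and $\Phi(\theta)=\theta+\nabla F(\theta)/\gamma$. The critical points of $R$ are the solutions of $\Phi(\theta)=\bar\theta$. The smooth map $\Phi$ sends the null set $\{M=\infty\}$ to a null set. Its critical values are also null, by Sard's theorem.

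Fix $\bar\theta$ outside both sets. Every critical point $\theta^*$ of $R$ then has an invertible Hessian and satisfies $M(\theta^*)<\infty$.

The set $\mathcal K=\{R\le R(\theta_0)+1\}$ is compact, so it contains finitely many critical points. Let $\Theta$ contain its closed unit neighborhood. Near each of these points, $\|\nabla R(\theta)\|\ge c\|\theta-\theta^*\|$. Since $2s\ge2$, (3) gives

$$\|b(\theta)\|\le\tfrac14\|\nabla R(\theta)\|+C\mathcal E\tag{13}$$

on a neighborhood of $\theta^*$ that does not depend on $q$.

**Step 3: descent.** Suppose (13) holds on a compact set $\mathcal U$ containing the starting point $\theta_0$. Suppose also that, for some $\rho,\kappa>0$, every point outside $\mathcal U$ and within distance $\rho$ of it has $R\ge R(\theta_0)+\kappa$. We prove (4), with a constant uniform over such starting points.

Let $G$ bound both $\|\xi_t\|$ and the norm of the update direction on $\mathcal U$. Write $D_t=\|\nabla R(\theta_t)\|$. We may assume $\eta G\le\rho$, since otherwise (4) follows from $\min_tD_t^2\le D_0^2$. For $\theta_t\in\mathcal U$, Taylor's formula and (13) give

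$$R(\theta_{t+1})-R(\theta_t)\le-\tfrac\eta2D_t^2+C_1\eta(\mathcal E^2+\eta)-\eta\langle\nabla R(\theta_t),\xi_t\rangle.$$

Put $\zeta=4C_1(\mathcal E^2+\eta)$. Let $\tau$ now be the first time that $\theta_t\notin\mathcal U$ or $D_t^2\le\zeta$. For $t<\tau$,

$$R(\theta_{t+1})-R(\theta_t)\le-\tfrac\eta4D_t^2-\eta\langle\nabla R(\theta_t),\xi_t\rangle.\tag{14}$$

Summing and taking expectations gives $\mathbb E\sum_{t<T\wedge\tau}D_t^2\le C/\eta$.

Set $\beta=1/(2G^2)$. By Hoeffding's lemma, the conditional mean of $\exp(-\beta\langle\nabla R(\theta_t),\xi_t\rangle)$ is at most $\exp(\beta D_t^2/4)$. By (14), the process $\exp(\beta R(\theta_{t\wedge\tau})/\eta)$ is a nonnegative supermartingale. Its maximal inequality gives

$$\mathbb P(\tau<\infty,\ \theta_\tau\notin\mathcal U)\le e^{-\beta\kappa/\eta}\le C\eta.$$

There are now three cases.

- If $\tau\ge T$, then $\min_{t<T}D_t^2\le T^{-1}\sum_{t<T\wedge\tau}D_t^2$.
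- If $\tau<T$ and $\theta_\tau\in\mathcal U$, the minimum is at most $\zeta$.
- Otherwise the minimum is at most $D_0^2$, and this case has probability at most $C\eta$.

Together they give (4).

**Step 4: proof of part 3.** On $\mathcal K$, outside the neighborhoods from Step 2, we have $\|\nabla R\|\ge c$. Also $\|b\|\le C\delta$ by (5). For small $\delta_0$, (13) therefore holds on all of $\mathcal K$. Apply Step 3 with $\mathcal U=\mathcal K$ and $\rho=\kappa=1$.

**Step 5: proof of part 2.** The gradient flow is bounded and its critical points are isolated, so it converges to one of them. By the stable manifold theorem, the points attracted to a nondegenerate critical point with a negative Hessian eigenvalue form an immersed submanifold of positive codimension. There are countably many critical points. Thus, as in Lee et al. (2016), for almost every $\theta_0$ the limit $\theta^*$ has a positive definite Hessian.

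Choose $\rho\le1/2$ so that (13) holds and the Hessian is positive definite within distance $2\rho$ of $\theta^*$. Let $\mathcal U$ be the closed ball of radius $\rho$ about $\theta^*$. There are $\kappa>0$ and $0<\rho_0\le\rho/2$ such that

- $R\ge R(\theta^*)+2\kappa$ at distances between $\rho$ and $2\rho$ from $\theta^*$;
- $R\le R(\theta^*)+\kappa$ within distance $2\rho_0$ of $\theta^*$.

Choose $t_*>0$ so that $\|\varphi(t)-\theta^*\|\le\rho_0$ for all $t\ge t_*$, and put $T_*=\lceil t_*/\eta\rceil$. Apply part 1 with horizon $t_*+1$, followed by Markov's inequality. Outside an event of probability $C(\eta+\mathcal E^2)$, we have $\|\theta_{T_*}-\theta^*\|\le2\rho_0$.

If $T\ge2T_*$, apply Step 3 conditionally from time $T_*$, and bound the minimum by $\|\nabla R(\theta_0)\|^2$ on the exceptional event. If $T<2T_*$, then $\eta T\le2(t_*+1)$, and (4) follows from that same trivial bound. ∎

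## Appendix B. Derivation of the Optimal Step Functions

### B.1 Proof of Theorem 4.6, Part 1

If $m\le s$, a constant $q$ suffices after enlarging $C$. Otherwise divide $I$ into $\lfloor m/(s+1)\rfloor$ equal cells, of length $l\le C/m$. Take $2^k$ equally spaced levels from $\min_Ih'$ to $\max_Ih'$. Since $h'$ is Lipschitz on $I$ and $m\ge2^k$, each cell admits two levels with

$$v_-\le h'\le v_+\ \text{ on the cell},\qquad v_+-v_-\le C2^{-k}.$$

On one cell, consider the moment vectors $(\int u^if)_{i=0}^s$ of measurable functions with $v_-\le f\le v_+$. They form a convex set, which is compact by weak-* compactness. Among the functions that share the moments of $h'$ of degrees below $s$, choose $f$ maximizing $\int u^sf$.

Its moment vector is a boundary point. A supporting hyperplane gives a nonzero polynomial $\pi$ of degree at most $s$ such that $f$ maximizes $\int\pi f$ over all functions between $v_-$ and $v_+$. Almost everywhere, $f=v_+$ where $\pi>0$ and $f=v_-$ where $\pi<0$. So $f$ may be taken to be a step function with at most $s+1$ pieces.

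Join these functions and extend the two end pieces to obtain $q\in\mathcal Q_{k,m}$. By construction, $\delta\le C2^{-k}$. Put

$$e(u)=\frac1{(s-1)!}\int_{\min I}^u(u-v)^{s-1}r(v)\,dv,$$

so that $e^{(s)}=r$. Every complete cell contributes zero to the integral, by moment matching. Hence $|e|\le\delta l^s/s!\le C2^{-k}m^{-s}$. Theorem 4.1 gives the bias bound. ∎

### B.2 Proof of Theorem 4.6, Part 2

**Reduction to one dimension.** Put all mass on the given label. Near the given point, choose smooth coordinates $(u,v)\in I_0\times V_0$, on a neighborhood compactly contained in the interior of $\Omega$, where $|w|$ and $|h''(u)|$ are at least some $c_0>0$. Fix $\psi\in C_c^\infty(V_0)$ with integral one; omit $v$ and $\psi$ if $d=1$.

For $f\in C_c^\infty(I_0)$ with $\|f\|_{C^s}\le1$, define

$$\tilde f(\omega)=\frac{f(u)\psi(v)}{w(\omega)}\left|\det\frac{\partial(u,v)}{\partial\omega}\right|.$$

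Then $\|\tilde f\|_{C^s}\le C$ and $\int w\,r(u)\tilde f\,d\omega=\int rf\,du$.

Fix a smooth probability density $p^0$ supported in $\Omega$ and bounded below on this neighborhood. For a small fixed $\kappa>0$, the function $p^1=(p^0+\kappa\tilde f)/z$ is a probability density, with normalizing constant $z\in[1/2,2]$. Both densities have $C^s$ norm at most $A$ when $A$ is large.

The given coordinate of $zb_{p^1}-b_{p^0}$ equals $\kappa\int rf$. One of the two biases therefore has norm at least $\frac\kappa3|\int rf|$.

**Choice of the test function.** Let $q\in\mathcal Q_{k,m}$. Divide $I_0$ into $8m$ open cells of length $l=|I_0|/(8m)$. At most $m$ cells contain a breakpoint of $q$.

Put $c_1=c_0|I_0|/16$. For each value $\upsilon$ of $q$, the set

$$\{u\in I_0:|h'(u)-\upsilon|\le c_12^{-k}\}$$

is an interval of length at most $2c_12^{-k}/c_0$. Together these intervals meet at most $2\cdot2^k+2c_1/(c_0l)\le3m$ cells. At least $4m$ cells remain. On each of them, $r$ has constant sign and $|r|\ge c_12^{-k}$.

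Fix a nonzero, nonnegative $f_0\in C_c^\infty(0,1)$. On each remaining cell $(u_i,u_i+l)$, put

$$f(u)=c\,\operatorname{sign}(r(u))\,l^sf_0\big((u-u_i)/l\big),$$

and set $f=0$ elsewhere. For a small constant $c$, we have $\|f\|_{C^s}\le1$. Finally,

$$\int rf\ge c'\,m\,2^{-k}l^{s+1}\ge c''\,2^{-k}m^{-s}.\qquad∎$$
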